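# On the Optimal Ratio of Offline Maximum Coverage: A Ranking Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline maximum coverage, one sees how many points various collections of $n$ sets cover, and must then select $k$ sets with a large union. Balkanski, Rubinstein and Singer showed that polynomially many samples give the ratio $\tilde\Omega(n^{-1/4})$. For universes of polynomial size, their impossibility bound is only $2^{-\Omega(\sqrt{\log n})}$. We close this gap: the optimal ratio is $n^{-1/4+o(1)}$, already for unweighted instances with $O(n^{5/4})$ points and with superpolynomially many samples. We also determine the ratio, up to $n^{o(1)}$, for every budget $k$ and every cap $s\ge k$ on the size of the sampled collections. Both directions can be read in terms of ranking near-optimal designs above suboptimal ones. For the impossibility result, we use Behrend sets to build small instances that can be predicted exactly but ranked no better than by chance. For the matching algorithm, we rank the items once and sample from a top quantile.

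## 1 Introduction

Maximum coverage is a basic model for sensor placement, summarization and the spread of influence. Its objective is often known only through past evaluations. Balkanski et al. (2017) formalized this situation as *optimization from samples*. Coverage is the central example in that framework, because each half of the task is tractable alone. A known coverage function can be maximized within $1-1/e$ (Nemhauser et al., 1978), and an unknown one can be predicted within $1+\varepsilon$ from polynomially many samples (Badanidiyuru et al., 2012).

The main theorem of Balkanski et al. (2017) is that the two halves do not combine. For coverage functions with a polynomial-size universe, no sampling distribution allows a ratio better than $2^{-\Omega(\sqrt{\log n})}$. Their algorithm achieves $\tilde\Omega(n^{-1/4})$, but their polynomial impossibility bounds need larger function classes:

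| Function class | Ratio ruled out by Balkanski et al. (2017) | This work |
|---|---|---|
| Monotone submodular | $n^{-1/4+\varepsilon}$ | $n^{-1/4+o(1)}$ |
| Coverage, unrestricted universe | $n^{-1/5+\varepsilon}$ | $n^{-1/4+o(1)}$ |
| Coverage, polynomial universe | $2^{-\Omega(\sqrt{\log n})}$ | $n^{-1/4+o(1)}$ |

Later work obtained positive results by changing the problem. It weakens the benchmark (Rosenfeld et al., 2018), reveals the covered points (Chen et al., 2020), allows several rounds of queries (Balkanski and Singer, 2018), or revises the notion of learnability (Qian et al., 2026). To our knowledge, the gap for the original problem has remained open. In particular, it was not known whether a universe of fixed polynomial size allows the ratio $n^{-\varepsilon}$ for every $\varepsilon>0$. Small universes do help elsewhere: they allow exact recovery from polynomially many adaptive queries (Chakrabarty and Huang, 2012).

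Our results can be read through the viewpoint of Lyu et al. (2026). They argue that offline optimization depends on ranking near-optimal designs above suboptimal ones, rather than on prediction error, and they shift the training distribution toward a top quantile. They do not study coverage, and we use none of their theorems. Corollary 4 uses their ranking error, and our algorithm, like theirs, uses a top quantile. Our contributions are as follows.

- We construct small set systems in which one near-optimal design and many suboptimal designs have identical low-order intersection sizes. In constructions based on limited independence, the exponent of the universe size grows with the order. Ours does not.
- We deduce the bound $n^{-1/4+o(1)}$, and its analogue for every budget and size cap. It holds for arbitrary non-adaptive queries with exact answers and unlimited computation.
- We match these bounds with a **T**op-**Q**uantile **R**anking (**TQR**) method. It also removes the logarithmic loss from the earlier $\tilde\Omega(n^{-1/4})$ guarantee.

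Several ingredients are borrowed. The use of good, bad and masking items, and of estimated marginal contributions as scores, is due to Balkanski et al. (2017). Set systems with equal low-order intersections and very different unions go back to Linial and Nisan (1990). The sphere construction is Behrend's (1946), and its use in multiparty protocols goes back to Chandra et al. (1983). The new ingredient is the exact identity behind Lemma 1.

## 2 Preliminary

**Problem setting:** There are $n$ items, and item $e$ covers a subset $C_e$ of a finite universe. The coverage function is
$$f(S)=\Big|\bigcup_{e\in S}C_e\Big|,\qquad S\subseteq[n].$$
It is monotone and submodular. We assume $f(\emptyset)=0$ for all submodular functions and write $f(e\mid S)=f(S\cup\{e\})-f(S)$. A *design* is a set of at most $k$ items, and $\mathrm{OPT}>0$ is the largest value of a design.

**Offline methods:** Fix a size cap $s$ with $k\le s\le n$. An offline method draws sets $S_1,\dots,S_m$ of size at most $s$ from any joint distribution that does not depend on $f$. It observes their exact values and returns a design $\hat S$. It has *ratio* $\rho$ on a class if $\mathbb E f(\hat S)\ge\rho\,\mathrm{OPT}$ for every $f$ in the class. Optimization from samples is the case of i.i.d. sets. The choice $s=n$ allows arbitrary samples, and $s=k$ allows only feasible designs.

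**Parameters:** The answer will be expressed through
$$\Lambda=\Lambda(n,k,s):=\min\Big\{k,\ \max\big\{(n/k)^{1/3},\,(n/s)^{1/2}\big\}\Big\}.$$
We also put
$$\lambda=\ln n,\qquad \ell=\lceil\lambda^{1/3}\rceil,\qquad \Gamma=\exp(\lambda^{0.95})=n^{o(1)}.$$
Throughout, $n$ exceeds a sufficiently large absolute constant.

## 3 Theoretical Results

We first hide a near-optimal design from all small samples, using a small universe. We then hide it from large samples as well, and finally show that the resulting bound is tight. All proofs are in Appendix B.

### 3.1 Hiding a Ranking in a Small Universe

The first lemma imitates $\kappa$ disjoint sets, each of size $N$, by a signed set system of total weight barely more than $N$.

**Lemma 1.** *For every integer $2\le\kappa\le n$, there are an integer $1\le N\le\Gamma\kappa$ and integers $\sigma(A)$, $A\subseteq[\kappa]$, such that $\sum_A|\sigma(A)|\le\Gamma N$ and*
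$$\sum_{A\supseteq J}\sigma(A)=N\cdot\mathbf 1\{|J|=1\}\qquad\text{for all }J\subseteq[\kappa]\text{ with }1\le|J|\le\ell. \tag{1}$$

**Remark.** The essential point is the bound on $N$. An $\ell$-wise independent sample space for $\kappa$ nonconstant bits has $\kappa^{\Omega(\ell)}$ points when $\kappa\ge\ell^2$. With such spaces, a polynomial universe forces $\kappa=n^{O(1/\ell)}$.

We instead read (1) as an equality test. Each member of $J$ sends a short message, and a referee sees only the *set* of messages. Behrend's construction tests equality among many named parties with about $\log\kappa$ random bits. Our parties have no names, and colliding messages merge. We cancel the resulting errors exactly, through corrections that use disjoint parts of one random string.

Next, arrange $\kappa^2$ items in a square and regard each row as a candidate design. Any one row can be made valuable without changing the value of any small set.

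**Lemma 2.** *Let $\kappa,N$ be as in Lemma 1. For each $b\in[\kappa]$, there is a coverage function $g_b$ on the items $[\kappa]\times[\kappa]$, with universe $U_b$, such that:*

1. *$U_b$ consists of at most $2\Gamma^2N^2$ shared points and, for each $j\in[\kappa]$, of $N^2$ private points covered only by the item $(b,j)$;*
2. *$|U_b|$ does not depend on $b$;*
3. *$g_b(S)$ does not depend on $b$ when $|S|<\ell$.*

### 3.2 The Limit of Offline Coverage

A large sample may contain many items of the square. We therefore add masking items, so that a large sample covers the whole universe and reveals nothing.

**Theorem 3.** *Let $1\le k\le s\le n$. For every offline method with $m\le\exp(\lambda^{5/4})$ samples, there is a coverage function with at most $3k\Lambda^4$ points such that*
$$\mathbb E f(\hat S)\le\frac{25\,\Gamma^3}{\Lambda}\,\mathrm{OPT}.$$
*The number of points is at most $3n^{5/3}$, and at most $3n^{5/4}$ when $s=n$.*

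These instances separate prediction from ranking completely. Following Lyu et al. (2026), define the *ranking error* of a scoring rule $h$ as $\Pr[h(X)\le h(X')]$, where $X$ is a near-optimal design and $X'$ is a suboptimal one.

**Corollary 4.** *Let $k=\lceil n^{1/4}\rceil$, and let $\mathcal D$ be any distribution on subsets of $[n]$. There is a random triple $(f,X,X')$, consisting of a coverage function with at most $3n^{5/4}$ points and two designs, such that:*

1. *all possible $f$ coincide outside a fixed collection of sets of $\mathcal D$-probability $n^{-\omega(1)}$;*
2. *always $f(X)\ge(1-n^{-1/4+o(1)})\,\mathrm{OPT}$ and $f(X')\le n^{-1/4+o(1)}\,\mathrm{OPT}$;*
3. *every scoring rule learned from at most $\exp(\lambda^{5/4})$ i.i.d. samples from $\mathcal D$ has ranking error at least $1/2-1/n$.*

**Remark.** Lyu et al. (2026) indicate a limit of offline optimization through upper bounds on the ranking error that deteriorate away from the data. Corollary 4 is a lower bound, and it applies to every method.

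### 3.3 Ranking Attains the Limit

**Theorem 5.** *Let $1\le k\le s\le n$. The method TQR of Section 4 uses $\lceil 8n^2k^2\ln(4n)\rceil$ i.i.d. samples of size at most $s$ and runs in polynomial time. It has ratio $1/(48\Lambda)$ on all monotone submodular functions.*

For $s=n$, we have $\Lambda=\min\{k,(n/k)^{1/3}\}$, whose maximum over $k$ is $\Theta(n^{1/4})$. For $s=k$, we have $\Lambda=\min\{k,(n/k)^{1/2}\}$, whose maximum is $\Theta(n^{1/3})$. Theorems 3 and 5 therefore give the following.

**Corollary 6.** *For coverage functions with at most $n^2$ points, the best ratio attainable from polynomially many samples is $\Lambda^{-1}n^{\pm o(1)}$. For the worst budget, it is $n^{-1/4+o(1)}$ with arbitrary samples and $n^{-1/3+o(1)}$ with feasible samples.*

**Remark.** At every budget and size cap, small unweighted coverage functions are thus as hard as all monotone submodular functions, up to $n^{o(1)}$.

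## 4 Top-Quantile Ranking (TQR)

**Motivation.** Rank the items by their average contribution to a sample, and let $T$ be a top quantile. If $T$ contains much of the value of an optimal design, sampling from $T$ recovers a share of it. Otherwise, either random designs are already good, or the items of $T$ outrank valuable items and so have large contributions themselves. The size of $T$ balances these cases. Appendix A lists the steps.

**Dataset construction.** If $\Lambda=k$, put $t=1$. Otherwise, put $t=\min\{s,\lceil n^{1/3}k^{2/3}\rceil\}$. Each sample is the set of items seen in $t$ independent uniform draws from $[n]$.

**Item ranking.** The score of item $e$ is
$$\hat\mu_e=\frac nm\sum_{i=1}^m\frac{f(S_i)}{|S_i|}\,\mathbf 1\{e\in S_i\}. \tag{2}$$
Only the order of these scores is used.

**Design selection.** If $\Lambda=k$, return the top item. Otherwise, let $T$ consist of the top $\lceil k\sqrt{n/t}\,\rceil$ items. Choose $T$ or $[n]$ by a fair coin, and return the items seen in $k$ independent uniform draws from the chosen set.

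## 5 Discussion and Future Work

**Number of samples.** Theorem 3 cannot hold far beyond quasi-polynomial sample sizes. The difference of two coverage functions with polynomial universes is a sparse multilinear polynomial, so it is determined by the sets of size $O(\log n)$ (compare Roth and Benedek, 1991). The range between $\exp(\lambda^{5/4})$ and $\exp(O(\lambda^2))$ samples is not settled here.

**Lower-order factors.** Our bounds differ by the factor $O(\Gamma^3)$, which we have not optimized. The impossibility result is asymptotic and gives no useful bound for moderate $n$.

**Few rounds.** Our instances conceal the best row from one round of queries, but they do not conceal the rows from a second round. The optimal ratio for small coverage functions with a constant number of rounds remains to be determined.

## 6 Conclusion

We determined the optimal ratio of offline maximum coverage up to $n^{o(1)}$, for every budget and size cap. A small universe can hide the ranking of designs while leaving almost every observed value exactly predictable. One ranking of the items, cut at one quantile, attains the resulting limit.

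## Appendix A. Detailed Algorithmic Description

**Algorithm 1: Top-Quantile Ranking.** The input is $n,k,s$.

1. Set $m=\lceil8n^2k^2\ln(4n)\rceil$. Set $t=1$ if $\Lambda=k$, and $t=\min\{s,\lceil n^{1/3}k^{2/3}\rceil\}$ otherwise.
2. Obtain $m$ independent samples, each formed by $t$ uniform draws from $[n]$, together with their values.
3. Sort the items by decreasing score (2), breaking ties arbitrarily.
4. If $\Lambda=k$, return the first item.
5. Otherwise, let $T$ be the first $\lceil k\sqrt{n/t}\,\rceil$ items. Choose $T$ or $[n]$ with equal probability, and return $k$ independent uniform draws from it.

## Appendix B. Proofs

### B.1 Proof of Lemma 1

**Step 1: A Behrend alphabet.** Put $d=\lceil\lambda^{1/8}\rceil$ and $\beta=2^d$. Choose a prime $Q$ with $(\ell\beta)^d<Q\le2(\ell\beta)^d$.

The squared Euclidean norm takes at most $d\beta^2$ values on $\{0,\dots,\beta-1\}^d$. Hence some sphere centered at the origin contains at least $\beta^{d-2}/d$ of these vectors. Read them as $d$-digit integers in base $\ell\beta$, and call the resulting set $\Sigma\subseteq\mathbb F_Q$. For $1\le p\le\ell$ and $z_1,\dots,z_p\in\Sigma$, we claim that
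$$\sum_{i=1}^p(z_i-z_1)=0\text{ in }\mathbb F_Q\quad\Longrightarrow\quad z_1=\dots=z_p. \tag{3}$$

The case $p=1$ is trivial. For $p\ge2$, the integers $z_2+\dots+z_p$ and $(p-1)z_1$ are formed without carries and are smaller than $Q$. If they agree modulo $Q$, they therefore agree digit by digit. The digit vector of $z_1$ is then the average of the others. All lie on one sphere, so strict convexity gives (3).

Let $r=\lceil\ln\kappa/\ln|\Sigma|\rceil$, and identify $[\kappa]$ with any $\kappa$ distinct words in $\Sigma^r$. Our choices give
$$\ln|\Sigma|,\ \ln Q=\Theta(\lambda^{1/4}),\qquad \ln\frac{Q}{|\Sigma|}\le\ln(2\ell^dd\beta^2)=O(\lambda^{1/8}\ln\lambda),\qquad r=O(\lambda^{3/4}). \tag{4}$$

**Step 2: A signed equality test.** From now on, $J$ is a nonempty set of at most $\ell$ words. For $I\subseteq[r]$, partition $J$ into *$I$-groups* according to the restriction of each word to $I$. Order the groups lexicographically by this restriction. For $I=\emptyset$, there is one group.

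For an interval $K\subseteq[r]$ and $a\in\mathbb F_Q^r$, define the hash $H_{K,a}(v)=\sum_{c\in K}a_cv_c$. If this hash is nonconstant on some $I$-group, set $\tau_{I,K,a}(J)=0$. Otherwise, let $y_1,\dots,y_p$ be its values on the groups, and set
$$\tau_{I,K,a}(J)=\begin{cases}1&\text{if }\sum_i(y_i-y_1)=0,\\[2pt]-1/(Q-1)&\text{otherwise.}\end{cases}$$
Let $T_{I,K}(J)$ be the average of $\tau_{I,K,a}(J)$ over uniform $a$. Note that $T_{I,\emptyset}=1$.

We need two more functions of $J$:

- $E_q$ is the indicator that all words of $J$ agree on coordinates $1,\dots,q$. Thus $E_0=1$ and $E_r=\mathbf 1\{|J|=1\}$.
- $D_{I,c}$ is the indicator that coordinate $c$ is nonconstant on some $I$-group.

We claim that, for every $I$ and every $0\le q\le r$,
$$T_{I,[1,q]}=E_q+\sum_{c=1}^qE_{c-1}\,D_{I,c}\,T_{I,[c,q]}. \tag{5}$$

If $E_q=1$, the hash is constant on $J$ and every $D_{I,c}$ in the sum vanishes. Both sides then equal $1$.

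Otherwise, let $c\le q$ be the first coordinate that is nonconstant on $J$. Earlier summands vanish because of $D$, and later ones because of $E$. The right side is therefore $D_{I,c}T_{I,[c,q]}$. There are two cases.

- Suppose $D_{I,c}=1$. The coordinates before $c$ add the same constant to every hash value, and this does not change $\tau$. Hence $T_{I,[1,q]}=T_{I,[c,q]}$.
- Suppose $D_{I,c}=0$. The groups have symbols $z_1,\dots,z_p$ at coordinate $c$, and these are not all equal. By (3), $z:=\sum_i(z_i-z_1)\ne0$. Fix all entries of $a$ except $a_c$. Whether the hash is constant on every group does not depend on $a_c$. If it is not, $\tau=0$. If it is, then $\sum_i(y_i-y_1)$ equals a constant plus $a_cz$, and so is uniform on $\mathbb F_Q$. The average of $\tau$ is then $\frac1Q-\frac{Q-1}{Q}\cdot\frac1{Q-1}=0$. Hence $T_{I,[1,q]}=0$.

This proves (5).

**Step 3: Cancel the errors.** Rewrite (5) as
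$$E_q=T_{I,[1,q]}-\sum_{c=1}^qD_{I,c}\,T_{I,[c,q]}\,E_{c-1}.$$
Start with $q=r$ and $I=\emptyset$. Expand each factor $E_{c-1}$ by the same identity with $I\cup\{c\}$ in place of $I$, and continue. Writing $c_0=r+1$ and $I_i=\{c_1,\dots,c_i\}$, we obtain
$$E_r=\sum_{j\ge0}(-1)^j\sum_{r\ge c_1>\dots>c_j\ge1}T_{I_j,[1,c_j-1]}\prod_{i=1}^jD_{I_{i-1},c_i}\,T_{I_{i-1},[c_i,c_{i-1}-1]}. \tag{6}$$

If $D_{I_{i-1},c_i}=1$, there are strictly more $I_i$-groups than $I_{i-1}$-groups. Since $|J|\le\ell$, we may restrict (6) to $j\le\ell-1$. This leaves at most $(r+1)^\ell$ chains $\mathbf c=(c_1,\dots,c_j)$.

For each chain, the $j+1$ intervals in (6) are pairwise disjoint. Their tests depend on disjoint entries of $a$ and are therefore independent. The product of the averages $T$ is thus the average, over a *single* $a\in\mathbb F_Q^r$, of the product of the tests $\tau$.

Put $N=Q^r(Q-1)^\ell$. Let $F_{\mathbf c,a}(J)$ be $(Q-1)^\ell$ times the signed summand of (6), with every $T$ replaced by its $\tau$ at $a$. There are at most $\ell$ tests, so $F_{\mathbf c,a}(J)$ is an integer of absolute value at most $(Q-1)^\ell$. We have shown that
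$$N\cdot\mathbf 1\{|J|=1\}=\sum_{\mathbf c}\sum_{a\in\mathbb F_Q^r}F_{\mathbf c,a}(J). \tag{7}$$

**Step 4: Convert tests into sets.** Fix $\mathbf c$ and $a$. For a word $v$, let $\varphi(v)\in\mathbb F_Q^{2j+1}$ list the symbols $v_{c_1},\dots,v_{c_j}$ and the hashes of $v$ on the $j+1$ intervals.

The image set $\varphi(J)$ determines which groups occur, their order, and the symbols and hash values occurring in each. It therefore determines every factor $D$ and $\tau$. Hence
$$F_{\mathbf c,a}(J)=\sum_C\gamma_C\,\mathbf 1\{\varphi(J)=C\}$$
for integers $|\gamma_C|\le(Q-1)^\ell$. Here $C$ ranges over the nonempty subsets of $\mathbb F_Q^{2j+1}$ of size at most $\ell$, of which there are at most $Q^{(2\ell-1)\ell}$. Möbius inversion gives
$$\mathbf 1\{\varphi(J)=C\}=\sum_{B\subseteq C}(-1)^{|C\setminus B|}\,\mathbf 1\{J\subseteq\varphi^{-1}(B)\}.$$
So $F_{\mathbf c,a}$ is an integer combination of indicators $\mathbf 1\{J\subseteq A\}$, with total absolute weight at most
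$$(Q-1)^\ell\,2^\ell\,Q^{(2\ell-1)\ell}\le(Q-1)^\ell Q^{2\ell^2}.$$
Substituting into (7) and collecting terms gives integers $\sigma(A)$ that satisfy (1), with
$$\sum_A|\sigma(A)|\le N(r+1)^\ell Q^{2\ell^2}.$$

**Step 5: Check the sizes.** By (4),
$$\ln\big((r+1)^\ell Q^{2\ell^2}\big)=O(\lambda^{11/12}).$$
Since $|\Sigma|^r\le\kappa|\Sigma|$, we also have
$$\ln(N/\kappa)\le\ln|\Sigma|+r\ln(Q/|\Sigma|)+\ell\ln Q=O(\lambda^{7/8}\ln\lambda).$$
Both quantities are at most $\ln\Gamma=\lambda^{0.95}$ for large $n$. ∎

### B.2 Proof of Lemma 2

For every pair $A,B\subseteq[\kappa]$, create
$$|\sigma(A)\sigma(B)|-\mathbf 1\{b\in A\}\,\sigma(A)\sigma(B)$$
shared points, each covered by exactly the items of $A\times B$. This number is a nonnegative integer. The total is at most $2(\sum_A|\sigma(A)|)^2\le2\Gamma^2N^2$. Add $N^2$ private points for each item $(b,j)$. This proves part 1.

By (1), $\sum_{A\ni b}\sigma(A)=N$. Therefore
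$$|U_b|=\Big(\sum_A|\sigma(A)|\Big)^2-N\sum_B\sigma(B)+\kappa N^2,$$
which proves part 2.

Let $J$ be a nonempty set of fewer than $\ell$ items, with projections $J_1,J_2\subseteq[\kappa]$. The number of points covered by *every* item of $J$ is
$$\sum_{A\supseteq J_1,\,B\supseteq J_2}|\sigma(A)\sigma(B)|-\Big(\sum_{A\supseteq J_1\cup\{b\}}\sigma(A)\Big)\Big(\sum_{B\supseteq J_2}\sigma(B)\Big)+N^2\,\mathbf 1\{J_1=\{b\},\,|J_2|=1\}.$$
Both $J_1\cup\{b\}$ and $J_2$ have size between $1$ and $\ell$. By (1), the last two terms cancel. All intersection sizes of order below $\ell$ are thus independent of $b$, and inclusion–exclusion gives part 3. ∎

### B.3 Proof of Theorem 3

Since $s\ge k$, we have $k\Lambda^2\le n$. Together with $\Lambda\le k$, this gives $\Lambda\le n^{1/3}$ and $k\Lambda^4\le n^{5/3}$. When $s=n$, we have $k\Lambda^3\le n$, which gives $\Lambda\le n^{1/4}$ and $k\Lambda^4\le n^{5/4}$. This proves the last sentence of the theorem.

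The main inequality is trivial if $\Lambda<2\Gamma$. Otherwise, put
$$\kappa=\lfloor\Lambda/\Gamma\rfloor,\qquad L=\lfloor k/\kappa\rfloor,\qquad M=\kappa^2.$$
Then $2\le\kappa\le k$, $\kappa\ge\Lambda/(2\Gamma)$, $k/2\le L\kappa\le k$ and $L\kappa^2\le k\kappa\le n$.

**Step 1: The random instance.** Assign the labels $(c,i,j)\in[L]\times[\kappa]\times[\kappa]$ to items by a uniformly random injection. Call these the *core items*, and call $c$ the *copy* of such an item. Give each remaining item an independent uniform label in $[L]\times[M]$, and call it a *masking item*. These choices form the *placement*.

Independently, draw $\mathbf b=(b_1,\dots,b_L)$ uniformly from $[\kappa]^L$. The universe is a disjoint union of slices indexed by $(c,u)\in[L]\times[M]$, where slice $(c,u)$ is a copy of $U_{b_c}$.

- In every slice $(c,u)$ of its own copy, the core item $(c,i,j)$ covers the points that $(i,j)$ covers in $g_{b_c}$.
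- A masking item labeled $(c,u)$ covers all of slice $(c,u)$.

Call the resulting function $f_{\mathbf b}$. A slice has at most $(\kappa+2\Gamma^2)N^2\le3\kappa\Gamma^2N^2$ points. There are $LM\le k\kappa$ slices and $N\le\Gamma\kappa$, so the universe has at most $3k\kappa^4\Gamma^4\le3k\Lambda^4$ points.

**Step 2: Valuable designs must find the hidden rows.** Let $G_{\mathbf b}$ be the design formed by the $L\kappa$ items labeled $(c,b_c,j)$. Their private points give
$$\mathrm{OPT}\ge f_{\mathbf b}(G_{\mathbf b})\ge MN^2L\kappa\ge MN^2k/2. \tag{8}$$

Now consider any design $S$. The whole universe has at most $2LM\Gamma^2N^2\le MN^2\cdot2k\Gamma^2/\kappa$ shared points. Each masking item covers at most $3\kappa\Gamma^2N^2=MN^2\cdot3\Gamma^2/\kappa$ points. The core items of $S$ cover exactly $MN^2|S\cap G_{\mathbf b}|$ private points. Hence
$$f_{\mathbf b}(S)\le MN^2\Big(|S\cap G_{\mathbf b}|+\frac{5k\Gamma^2}{\kappa}\Big). \tag{9}$$

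**Step 3: The samples do not depend on the hidden rows.** Call a set *safe* if it has fewer than $\ell$ core items of each copy, or if it contains a masking item for every slice. Safety depends only on the placement. By parts 2 and 3 of Lemma 2, the value of a safe set does not depend on $\mathbf b$.

Fix $S$ with $|S|\le s$. We bound the probability that it is unsafe.

*Small sets.* Suppose $|S|\le n/(\Gamma\kappa^2)$. Any $\ell$ given items are all core items of a given copy with probability at most $(\kappa^2/n)^\ell$. So $S$ is unsafe with probability at most
$$L\big(|S|\kappa^2/n\big)^\ell\le n\Gamma^{-\ell}.$$

*Large sets.* Suppose $|S|>n/(\Gamma\kappa^2)$. Then $n/s<\Gamma\kappa^2\le\Lambda^2$. By the definition of $\Lambda$, this forces $\Lambda\le(n/k)^{1/3}$. Thus $n\ge k\Gamma^3\kappa^3$, and $|S|>k\kappa\Gamma^2$.

There are at most $k\kappa$ core items, so $S$ has at least $k\kappa(\Gamma^2-1)$ masking items. There are at most $k\kappa\le n$ slices. The probability that these items miss some slice is at most $ne^{1-\Gamma^2}$.

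In both cases, $S$ is unsafe with probability at most
$$\delta:=n\big(\Gamma^{-\ell}+e^{1-\Gamma^2}\big).$$
Since $\ell\ln\Gamma\ge\lambda^{1.28}$, we have $\delta\exp(\lambda^{5/4})\le1/n$ for large $n$.

**Step 4: Average over the instance.** Fix the randomness of the method, including $S_1,\dots,S_m$. With probability at least $1-1/n$ over the placement, all these sets are safe.

For such a placement, the observed values do not depend on $\mathbf b$, and so neither does $\hat S$. Each core item lies in $G_{\mathbf b}$ with probability $1/\kappa$. Therefore $\mathbb E_{\mathbf b}|\hat S\cap G_{\mathbf b}|\le k/\kappa$. By (8) and (9),
$$\mathbb E\,\frac{f_{\mathbf b}(\hat S)}{\mathrm{OPT}}\le\frac1n+\frac{2+10\Gamma^2}{\kappa}\le\frac1n+\frac{24\Gamma^3}{\Lambda}\le\frac{25\Gamma^3}{\Lambda}.$$
The bound remains true after averaging over the randomness of the method. Hence it holds for some fixed placement and some fixed $\mathbf b$. ∎

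### B.4 Proof of Corollary 4

Use the construction of B.3 with $s=n$, so that $\kappa=n^{1/4-o(1)}$. By Step 3 and averaging, some placement gives the unsafe sets $\mathcal D$-probability at most $\delta=n^{-\omega(1)}$. Fix this placement. All $f_{\mathbf b}$ agree on safe sets, which proves part 1.

Draw $(\mathbf b,\mathbf b')$ uniformly among the pairs that differ in every coordinate. Put $f=f_{\mathbf b}$, $X=G_{\mathbf b}$ and $X'=G_{\mathbf b'}$. The two designs are disjoint. By (8) and (9), both $\mathrm{OPT}-f(X)$ and $f(X')$ are at most $(10\Gamma^2/\kappa)\,\mathrm{OPT}$. This proves part 2.

With probability at least $1-1/n$, all samples are safe. Conditional on this event, the learned rule $h$ is independent of $(\mathbf b,\mathbf b')$. This pair is exchangeable, so $h(X)\le h(X')$ with conditional probability at least $1/2$. This proves part 3. ∎

### B.5 Proof of Theorem 5

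**Step 1: Accuracy of the scores.** Let $e_1,\dots,e_t$ be independent uniform items. Put $S=\{e_1,\dots,e_t\}$ and $R=\{e_2,\dots,e_t\}$. Given $S$, the item $e_1$ is uniform on $S$ by symmetry. Therefore
$$\mathbb E\hat\mu_e=n\,\mathbb E\big[f(S)\mathbf 1\{e_1=e\}\big]=\mathbb Ef(R)+w_e,\qquad\text{where }w_e:=\mathbb Ef(e\mid R)\ge0.$$

Subadditivity gives $0\le f(S)/|S|\le\mathrm{OPT}$. By Hoeffding's inequality and a union bound, all scores are within $\mathrm{OPT}/(4k)$ of their means with probability at least
$$1-2n\exp\big(-m/(8n^2k^2)\big)\ge1/2.$$
Fix a dataset with this property. Whenever $e'$ is ranked above $e$,
$$w_e\le w_{e'}+\mathrm{OPT}/(2k). \tag{10}$$
It suffices to show that the output now has expected value at least $\mathrm{OPT}/(24\Lambda)$.

If $\Lambda=k$, then $t=1$ and $w_e=f(\{e\})$. Some item has value at least $\mathrm{OPT}/k$. By (10), the top item has value at least $\mathrm{OPT}/(2k)$, as required.

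Assume from now on that $\Lambda<k$, so that $\Lambda=\max\{(n/k)^{1/3},(n/s)^{1/2}\}$. The choices of $t$ and $T$ give
$$k\le t\le n,\qquad t/k\le2\Lambda,\qquad 1\le\sqrt{n/t}\le\Lambda,\qquad k\le|T|\le n. \tag{11}$$

For $P\subseteq[n]$, let $v(P)$ be the expected value of $k$ independent uniform draws from $P$. By monotonicity and subadditivity, $j$ such draws have expected value at most $(1+j/k)\,v(P)$. Let $O$ be an optimal design. Below, $S$ and $R$ denote fresh draws, independent of the dataset.

**Step 2: The part of $O$ inside the quantile.** Enumerate $O\cap T$ as $o_1,o_2,\dots$. For any set $Z$, monotonicity and submodularity give
$$f(Z)\ge\sum_i\mathbf 1\{o_i\in Z\}\,f(o_i\mid\{o_1,\dots,o_{i-1}\}).$$
In $k$ draws from $T$, each $o_i$ appears with probability at least $1-e^{-k/|T|}\ge k/(2|T|)$. Hence
$$f(O\cap T)\le\frac{2|T|}{k}\,v(T). \tag{12}$$

**Step 3: The part of $O$ outside the quantile.** Add the draws that fall in $T$ one at a time. Monotonicity and submodularity give
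$$f(S\cap T)\ge\sum_{i=1}^t\mathbf 1\{e_i\in T\}\,f\big(e_i\mid\{e_j:j\ne i\}\big).$$
Let $\bar w$ be the average of $w_e$ over $T$. Each summand has expectation $|T|\bar w/n$. Given their number, the draws that fall in $T$ are independent and uniform on $T$, and this number has mean $t|T|/n$. Therefore
$$\frac{t|T|}{n}\,\bar w\le\mathbb Ef(S\cap T)\le\Big(1+\frac{t|T|}{nk}\Big)v(T).$$

By (10), every $e\notin T$ has $w_e\le\bar w+\mathrm{OPT}/(2k)$. Also $\mathbb Ef(R)\le(1+t/k)\,v([n])\le(2t/k)\,v([n])$. Consequently,
$$f(O\setminus T)\le\mathbb Ef(R)+\sum_{e\in O\setminus T}w_e\le\frac{2t}{k}\,v([n])+\Big(\frac{kn}{t|T|}+1\Big)v(T)+\frac{\mathrm{OPT}}2. \tag{13}$$

**Step 4: Combine the two parts.** We have $\mathrm{OPT}\le f(O\cap T)+f(O\setminus T)$ and $k\sqrt{n/t}\le|T|\le2k\sqrt{n/t}$. By (11), (12) and (13),
$$\frac{\mathrm{OPT}}2\le4\Lambda\,v([n])+6\Lambda\,v(T)\le12\Lambda\cdot\frac{v([n])+v(T)}2.$$
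The last fraction is the expected value of the output, which is thus at least $\mathrm{OPT}/(24\Lambda)$. The event of Step 1 has probability at least $1/2$, so the ratio is at least $1/(48\Lambda)$. ∎
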